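\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Pc{\mathcal{P}}
\newcommand{\mud}{\mu_{\operatorname{d}}}

\title{Minimizing the Wasserstein-2 Loss: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Huang and Malik: the {\it distribution-dependent} ordinary differential equation (ODE) that performs gradient descent on the $W_2$ loss has a solution, and the laws of its solutions approach the data distribution exponentially fast. A solution is written down explicitly. The rate, for an arbitrary solution, comes from the integrating factor $e^t$ and one triangle inequality in $L^2$. From optimal transport we use only Brenier's theorem and the fact that $W_2$ is a metric. The argument also removes the regularity conditions that the original theorem places on a solution, turns its estimate into an equality, and yields pathwise uniqueness.
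\end{abstract}

\section{Introduction}
One way to generate samples from a data distribution $\mud$ on $\R^d$ is to draw them from a convenient distribution $\mu_0$ and then move them so that a loss decreases. For the loss $J(\mu):=\frac12W_2^2(\mu,\mud)$, Huang and Malik \cite{HM24} move the samples by the gradient-descent ODE
\begin{equation}\label{Y}
dY_t=-\nabla\phi_{\mu^{Y_t}}^{\mud}(Y_t)\,dt,\qquad \mu^{Y_0}=\mu_0,
\end{equation}
where $\mu^{Y_t}$ is the law of $Y_t$ and $\phi_\mu^{\mud}$ is a Kantorovich potential from $\mu$ to $\mud$. Their main result \cite[Theorem 5.1]{HM24} assumes that $\mu_0$ has a density. It states that \eqref{Y} has a solution whose laws meet two regularity conditions (\eqref{A} and \eqref{B} below), and that every such solution obeys $W_2(\mu^{Y_t},\mud)\le e^{-t}W_2(\mu_0,\mud)$.

The obstacle is that the drift in \eqref{Y} can be discontinuous and depends on the unknown law. In \cite{HM24} it is handled at the level of measures. A time-changed geodesic is shown to be a curve of maximal slope, hence a gradient flow for $J$, hence a solution to a Fokker--Planck equation. The superposition principle \cite{Trevisan16} converts this curve into a process, and uniqueness and the rate are drawn from the theory of gradient flows in \cite{AGS08}.

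We work with random variables throughout. By Brenier's theorem, \eqref{Y} says that
\begin{equation}\label{YZ}
\dot Y_t=Z_t-Y_t,\qquad\hbox{where $Z_t$ is the random vector with law $\mud$ that is closest to $Y_t$ in $L^2$.}
\end{equation}
If $Y$ heads straight for $Z_0$, then $Z_0$ remains closest, and so we have a solution (Proposition~\ref{prop:exists}). For an {\it arbitrary} solution, \eqref{YZ} reads $\frac{d}{dt}(e^tY_t)=e^tZ_t$. Using $Z_s$ as a competitor at time $t$ then gives the inequality \eqref{key}, which shows both that $e^tW_2(\mu^{Y_t},\mud)$ is locally Lipschitz and that its derivative vanishes (Proposition~\ref{prop:decay}). These two steps are the whole proof of the main result, Theorem~\ref{thm:main}. No Fokker--Planck equation, superposition principle, or differential calculus on the space of measures is involved.

Section~\ref{subsec:related} credits earlier work and Section~\ref{subsec:notation} fixes notation. Section~\ref{sec:prelim} states the two classical facts that we use and defines a solution. Section~\ref{sec:ODE} contains the proof. It closes with a comment on a convexity property that is invoked in \cite{HM24} but fails in general.

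\subsection{Related Work}\label{subsec:related}
The theorem, the notion of solution, and the identification of the laws as an exponentially time-changed geodesic are due to \cite{HM24}. The geodesic is McCann's displacement interpolation \cite{McCann97}, and our proof that it has densities is his monotonicity argument. The straight-line solution also has precedents. Leygonie et al.\ \cite{Leygonie19} show, assuming that all the laws have densities, that the idealized discrete-time iteration follows this geodesic and converges geometrically. Emerick and Bamieh \cite{EB23}, in a control problem, express the velocity of a time-changed geodesic through the optimal map from the current law to the target. Proposition~\ref{prop:exists} is this observation, with the details that the definition of a solution requires.

For arbitrary solutions, the shortest alternative that we know is to pass to the continuity equation and quote the formula for the derivative of $W_2^2$ along an absolutely continuous curve \cite[Theorem 8.4.7]{AGS08}. That formula carries the difficulty, as it rests on the description of such curves by tangent velocity fields \cite[Theorem 8.3.1 and Proposition 8.4.6]{AGS08}. Our contribution is to replace all of this by the inequality \eqref{key}, and to deduce pathwise uniqueness.

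Two familiar ideas lie behind \eqref{key}. One is Lions' lifting of measures to $L^2$; see \cite[Chapter 5]{CD18}, as well as \cite{AJ20} for the function $W_2^2$ and \cite{FKS26} for curves of maximal slope. The other is the envelope principle, by which an optimal value is differentiated with the optimizer held fixed. It produces the same rate $e^{-t}$ for best-response dynamics in zero-sum games \cite{Harris98,HS06}. None of the results mentioned in this subsection is assumed in our proof.

\subsection{Notation}\label{subsec:notation}
Let $\Pc_2(\R^d)$ be the set of Borel probability measures on $\R^d$ with finite second moment. Let $\Pc_2^r(\R^d)$ consist of those that are absolutely continuous with respect to the Lebesgue measure $\mathcal L^d$. For a random vector $X$, we write $\mu^X$ for its law and $\|X\|:=(\E|X|^2)^{1/2}$. The metric $W_2(\mu,\nu)$ is the infimum of $\|X-Z\|$ over all pairs with $\mu^X=\mu$ and $\mu^Z=\nu$. Throughout, we fix
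\[
\mud\in\Pc_2(\R^d),\qquad \mu_0\in\Pc_2^r(\R^d),\qquad D:=W_2(\mu_0,\mud).
\]

\section{Preliminaries}\label{sec:prelim}
Call a pair $(X,Z)$ of square-integrable random vectors {\it optimal} if $\mu^Z=\mud$ and $\|X-Z\|=W_2(\mu^X,\mud)$. A Kantorovich potential $\phi_\mu^{\mud}:\R^d\to\R\cup\{-\infty\}$ is a $c$-concave maximizer of the dual problem for $\frac12W_2^2(\mu,\mud)$, where $c(x,z)=\frac12|x-z|^2$. Potentials will enter only through Brenier's theorem, which is also what gives \eqref{Y} its meaning; see \cite{Brenier91}, \cite[Theorem 6.2.4]{AGS08}, or \cite[Theorems 5.10 and 9.4]{Villani09}.

\begin{lemma}[Brenier]\label{lem:Brenier}
Let $\mu=\mu^X\in\Pc_2^r(\R^d)$. A Kantorovich potential $\phi_\mu^{\mud}$ exists. Any such potential is differentiable $\mu$-a.e., and
\[
(X,Z)\ \hbox{is optimal}\quad\Longleftrightarrow\quad Z=X-\nabla\phi_\mu^{\mud}(X)\ \ \hbox{a.s.}
\]
The support of the law of an optimal pair is monotone: any two of its points $(x,z)$ and $(x',z')$ satisfy $(x-x')\cdot(z-z')\ge0$.
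\end{lemma}

The second fact is Lebesgue's differentiation theorem. Let $\Omega:=C([0,\infty);\R^d)$ carry its Borel $\sigma$-algebra, and let $\P$ be a probability measure on it.

\begin{lemma}[Lebesgue]\label{lem:Lebesgue}
If $Z:[0,\infty)\times\Omega\to\R^d$ is jointly measurable and $\sup_r\|Z_r\|<\infty$, then for a.e.\ $s>0$ we have $\int_s^t\|Z_r-Z_s\|\,dr=o(|t-s|)$ as $t\to s$.
\end{lemma}

\begin{proof}
As $\Omega$ is Polish, $L^2(\P;\R^d)$ has a countable dense subset $Q$. By the scalar differentiation theorem, a.e.\ $s$ satisfies $\frac1{t-s}\int_s^t\|Z_r-\xi\|\,dr\to\|Z_s-\xi\|$ for all $\xi\in Q$. For such $s$, the upper limit of $\frac1{t-s}\int_s^t\|Z_r-Z_s\|\,dr$ is at most $2\inf_{\xi\in Q}\|Z_s-\xi\|=0$.
\end{proof}

\subsection{Problem Formulation}
We use the notion of solution in \cite[Definition 5.1]{HM24}.

\begin{definition}\label{def:sol}
A solution to \eqref{Y} is the canonical process $Y_t(\omega):=\omega(t)$, together with a probability measure $\P$ on $\Omega$ and a Borel map $v:(0,\infty)\times\R^d\to\R^d$, such that
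\begin{itemize}
\item[(i)] $\bm\mu_t:=\mu^{Y_t}\in\Pc_2^r(\R^d)$ for every $t\ge0$, and $\bm\mu_0=\mu_0$;
\item[(ii)] for every $t>0$, $v(t,\cdot)=-\nabla\phi_{\bm\mu_t}^{\mud}$ holds $\bm\mu_t$-a.e.;
\item[(iii)] $\P$-a.s., $Y_t=Y_0+\int_0^tv(r,Y_r)\,dr$ for all $t\ge0$.
\end{itemize}
\end{definition}

The statement of the theorem needs two more terms. A curve $\bm\mu$ lies in $AC^p((0,\infty);\Pc_2(\R^d))$ if there is $m\in L^p(0,\infty)$ with $W_2(\bm\mu_s,\bm\mu_t)\le\int_s^tm(r)\,dr$ whenever $0<s\le t$. One writes $AC$ for $AC^1$, and $AC^p_{\operatorname{loc}}$ if $m$ is only required to be in $L^p_{\operatorname{loc}}$. The metric derivative of $\bm\mu$ is $|\bm\mu'|(t):=\lim_{s\to t}W_2(\bm\mu_s,\bm\mu_t)/|s-t|$.

\section{Solving the ODE \eqref{Y}}\label{sec:ODE}
We first check that motion along straight lines solves the equation.

\begin{proposition}\label{prop:exists}
There is a solution to \eqref{Y} such that, for all $0\le s\le t$,
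\begin{equation}\label{speed}
W_2(\bm\mu_s,\bm\mu_t)=(e^{-s}-e^{-t})D\qquad\hbox{and}\qquad\|\nabla\phi_{\bm\mu_t}^{\mud}\|_{L^2(\bm\mu_t)}=e^{-t}D.
\end{equation}
\end{proposition}

\begin{proof}
Take an optimal pair $(X,Z)$ with $\mu^X=\mu_0$, and let $\Sigma$ be the support of its law. Put
\[
\ell_t(x,z):=e^{-t}x+(1-e^{-t})z,\qquad Y_t:=\ell_t(X,Z),\qquad\bm\mu_t:=\mu^{Y_t}\in\Pc_2(\R^d),
\]
and let $\P$ be the law of the path $Y$. For $(x,z),(x',z')\in\Sigma$, monotonicity gives
\[
|\ell_t(x,z)-\ell_t(x',z')|^2\ge e^{-2t}|x-x'|^2+(1-e^{-t})^2|z-z'|^2.
\]
So for $t>0$, the map $\ell_t$ is injective on $\Sigma$, and $X=a_t(Y_t)$ a.s.\ for a Lipschitz map $a_t:\ell_t(\Sigma)\to\R^d$. If $N$ is $\mathcal L^d$-null, so is its Lipschitz image $a_t(N\cap\ell_t(\Sigma))$. Almost surely $X$ avoids this image, and hence $Y_t$ avoids $N$. This proves Definition~\ref{def:sol}~(i).

By injectivity we may define
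\[
v(t,\ell_t(x,z)):=z-\ell_t(x,z)\qquad\hbox{for $t>0$ and $(x,z)\in\Sigma$}.
\]
The graph of this partial function is a continuous image of $(0,\infty)\times\Sigma$, so it is $\sigma$-compact. Its domain and the preimage of any closed set are therefore $\sigma$-compact, and extending $v$ by zero gives a Borel map. Since $\dot Y_t=Z-Y_t=v(t,Y_t)$ for all $t>0$ a.s., Definition~\ref{def:sol}~(iii) holds.

Finally, for $0\le s\le t$,
\begin{align*}
D&\le W_2(\mu_0,\bm\mu_s)+W_2(\bm\mu_s,\bm\mu_t)+W_2(\bm\mu_t,\mud)\\
&\le\|X-Y_s\|+\|Y_s-Y_t\|+\|Y_t-Z\|=(1-e^{-s})D+(e^{-s}-e^{-t})D+e^{-t}D=D.
\end{align*}
Equality must hold term by term. The middle term gives the first formula in \eqref{speed}. The last term shows that $(Y_t,Z)$ is optimal, so $-\nabla\phi_{\bm\mu_t}^{\mud}(Y_t)=Z-Y_t$ a.s.\ by Lemma~\ref{lem:Brenier}. This gives Definition~\ref{def:sol}~(ii) and the second formula in \eqref{speed}.
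\end{proof}

Next we compute the loss along any solution.

\begin{proposition}\label{prop:decay}
Every solution to \eqref{Y} satisfies $W_2(\bm\mu_t,\mud)=e^{-t}D$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Set $Z_t:=Y_t+v(t,Y_t)$ for $t>0$ and $Z_0:=Y_0-\nabla\phi_{\mu_0}^{\mud}(Y_0)$. This process is jointly measurable, and each pair $(Y_t,Z_t)$ is optimal by Definition~\ref{def:sol}~(i)--(ii) and Lemma~\ref{lem:Brenier}. In particular $Z_t$ has law $\mud$, so $M:=\|Z_t\|$ is finite and independent of $t$.

By Definition~\ref{def:sol}~(iii), almost every path is locally absolutely continuous on $[0,\infty)$, with $\frac{d}{dr}(e^rY_r)=e^rZ_r$ for a.e.\ $r$. Hence, for $s,t\ge0$ in either order,
\begin{equation}\label{identity}
e^t(Y_t-Z_s)=e^s(Y_s-Z_s)+\int_s^te^r(Z_r-Z_s)\,dr.
\end{equation}
Let $g(t):=e^tW_2(\bm\mu_t,\mud)$. As $Z_s$ has law $\mud$, we have $g(t)\le e^t\|Y_t-Z_s\|$, with equality when $t=s$. Taking norms in \eqref{identity} and using Minkowski's integral inequality, we obtain
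\begin{equation}\label{key}
g(t)-g(s)\le\bigg|\int_s^te^r\|Z_r-Z_s\|\,dr\bigg|\qquad\forall s,t\ge0.
\end{equation}
The right side is at most $2M|e^t-e^s|$, which is symmetric in $s$ and $t$. Thus $g$ is locally Lipschitz on $[0,\infty)$. For a.e.\ $s$, the derivative $g'(s)$ exists and, by Lemma~\ref{lem:Lebesgue}, the right side of \eqref{key} is $o(|t-s|)$. Letting $t\downarrow s$ gives $g'(s)\le0$, and letting $t\uparrow s$ gives $g'(s)\ge0$. So $g$ is constant, equal to $g(0)=D$.
\end{proof}

We arrive at \cite[Theorem 5.1]{HM24} in a stronger form. The original asserts ``$\le$'' in \eqref{rate}, and only for solutions that satisfy \eqref{A} and \eqref{B}.

\begin{theorem}\label{thm:main}
Let $\mud\in\Pc_2(\R^d)$ and $\mu_0\in\Pc_2^r(\R^d)$. Then \eqref{Y} has a solution $Y$ whose laws $\bm\mu_t=\mu^{Y_t}$ lie in $\Pc_2^r(\R^d)$ for all $t\ge0$ and satisfy
\begin{align}
&\bm\mu\in AC((0,\infty);\Pc_2(\R^d))\cap AC^2_{\operatorname{loc}}((0,\infty);\Pc_2(\R^d)),\label{A}\\
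&\|\nabla\phi_{\bm\mu_t}^{\mud}\|_{L^2(\bm\mu_t)}\le|\bm\mu'|(t)\quad\hbox{for a.e.\ $t>0$}.\label{B}
\end{align}
For every solution $Y$ to \eqref{Y},
\begin{equation}\label{rate}
W_2(\mu^{Y_t},\mud)=e^{-t}W_2(\mu_0,\mud)\qquad\forall t\ge0.
\end{equation}
In particular, $W_2(\mu^{Y_t},\mud)\downarrow0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Take the solution in Proposition~\ref{prop:exists}. The first formula in \eqref{speed} gives \eqref{A}, with $m(r)=e^{-r}D$, and it gives $|\bm\mu'|(t)=e^{-t}D$. The second formula then gives \eqref{B}, with equality. The identity \eqref{rate} is Proposition~\ref{prop:decay}.
\end{proof}

The proof did not go through uniqueness, which now follows from it. The next result strengthens \cite[Proposition 5.2]{HM24}, where the time-marginal laws are identified under \eqref{A} and \eqref{B}.

\begin{corollary}\label{coro:unique}
Every solution to \eqref{Y} satisfies, almost surely,
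\[
Y_t=Y_0-(1-e^{-t})\nabla\phi_{\mu_0}^{\mud}(Y_0)\qquad\forall t\ge0.
\]
Hence $\P$ is unique, and \eqref{A} and \eqref{B} hold for every solution.
\end{corollary}

\begin{proof}
With $Z$ as in the proof of Proposition~\ref{prop:decay}, we have $\|Z_r-Y_r\|=e^{-r}D$. Therefore
\[
\|Y_0-Z_t\|\le\int_0^t\|Z_r-Y_r\|\,dr+\|Y_t-Z_t\|=D.
\]
So $(Y_0,Z_t)$ is optimal, and Lemma~\ref{lem:Brenier} gives $Z_t=Z_0$ a.s.\ for each $t$. By Fubini's theorem, almost surely $Z_r=Z_0$ for a.e.\ $r$. Now take $s=0$ in \eqref{identity}.
\end{proof}

\begin{remark}
The interpretation as a gradient flow can be read off as well. By the triangle inequality, the local slope $|\partial J|(\mu):=\limsup_{\rho\to\mu}(J(\mu)-J(\rho))^+/W_2(\mu,\rho)$ is at most $W_2(\mu,\mud)$. Hence \eqref{speed} and \eqref{rate} give
\[
\frac{d}{dt}J(\bm\mu_t)=-e^{-2t}D^2\le-\frac12\Big(|\partial J|^2(\bm\mu_t)+|\bm\mu'|^2(t)\Big),
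\]
which says that $\bm\mu$ is a curve of maximal slope for $J$.
\end{remark}

\subsection{Discussion: Is Convexity of the Loss Available?}
In \cite[Proposition 3.1]{HM24}, uniqueness and the rate are obtained from \cite[Theorems 11.1.4 and 11.2.1]{AGS08}, on the ground that $J$ is $1$-convex along generalized geodesics. The lemma cited for this, \cite[Lemma 9.2.1]{AGS08}, covers generalized geodesics based at $\mud$. Along ordinary geodesics, $J$ need not be $\lambda$-convex for any $\lambda\in\R$ when $d\ge2$, as is known from \cite[Example 9.1.5]{AGS08}. For an instance in $\R^2$, take
\[
\mud=\tfrac12\big(\delta_{(0,1)}+\delta_{(0,-1)}\big),\qquad\rho_a=\tfrac12\big(\delta_{(1,a)}+\delta_{(-1,-a)}\big),\quad|a|\le\tfrac12.
\]
The curve $a\mapsto\rho_a$ is the only geodesic between its endpoints, and $2J(\rho_a)=2-2|a|+a^2$ has a concave corner at $a=0$. Those two theorems therefore do not apply directly to $J$ for a general $\mud$. The proof above uses no convexity of $J$, so it also confirms that the main theorem of \cite{HM24} is unaffected.

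\end{document}
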